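# Forecasting the Value of More Data in the Small-Data, Large-Scale Optimization Regime: Weak Coupling Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

Given one noisy estimate of each objective coefficient of a linear program with $n$ variables and $m$ constraints, we ask how a policy would perform with $T$ times as much data, and what the optimal value would be with full information. For bounded coefficients and every fixed $T>1$, the minimax error of the first forecast is $\sqrt{mn}\,(n/m)^{o(1)}$. We also find the exponent for growing $T$, and the minimax error for the optimal value up to constant factors. For both questions, the worst-case error is $o(n)$ if and only if $m=o(n)$.

## 1. Introduction

In a technical note, Gupta, Huang, and Rusmevichientong (n.d.), henceforth GHR, estimate the out-of-sample performance of data-driven policies for a large linear program whose objective coefficients are all poorly measured. They simplify the analysis of Gupta and Rusmevichientong (2021) by taking the worst case over dual solutions. Their bound is informative when the problem is weakly coupled, meaning that $m$ is small relative to $n$.

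That work, like Gupta, Huang, and Rusmevichientong (2024), tells a decision-maker how good the current decision is. With small data, however, even the best policy generally falls short of the full-information optimum. Two questions follow. How large is the shortfall? How much of it would more data recover? Classical optimality-gap estimates (Mak, Morton, and Wood, 1999) do not answer them here, because their bias can be of order $n$.

We determine the minimax rates for both questions. Write $L=\log(en/m)$ and suppose the coefficients are bounded. As $n/m$ grows, the errors are as follows.

| Target | Minimax error |
|---|---|
| Performance with $T$ times the data, $T>1$ fixed | $n\,(m/n)^{1/2+o(1)}$ |
| Performance with $T\asymp L^\gamma$ times the data, $0<\gamma<1$ | $n\,(m/n)^{(1-\gamma)/2+o(1)}$ |
| Full-information optimal value | $\Theta(n\log L/L)$ |

The forecasts hold uniformly over policy classes and need no non-degeneracy assumption. Conversely, if $m$ is any fixed fraction of $n$, there are linear programs for which performance with just one percent more data cannot be forecast with error $o(n)$. Thus, for these questions, the dependence on $m$ produced by a worst-case dual is unavoidable.

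The difficulty in the upper bound is that the relevant dual solution depends on data we have not seen. We estimate the future dual objective and show that its curvature controls its own estimation error, however ill-conditioned the constraints are.

The difficulty in the lower bounds is that small statistical differences accumulate over many items. We prevent this with a secret-sharing scheme that a linear program can decode using only a constant number of constraints per share. The current data reveal almost nothing about the secret. The optimization problem recovers it from slightly better data.

## 2. Model Setup and Main Results

We study

$$\mathrm{OPT}(\mu)=\max_{x\in\mathcal X}\mu^\top x,\qquad \mathcal X=\Big\{x\in[0,1]^n:\sum_{j=1}^nA_jx_j\le b\Big\},\tag{1}$$

where $b,A_j\in\mathbb R^m$ are known and $1\le m\le n$. We assume only that $\mathcal X$ is nonempty. We observe fixed covariates $W_j$ and independent $Z_j\sim\mathcal N(\mu_j,1/\nu_j)$, with $\nu_j$ known.

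A function $f\in\mathcal F$ defines the policy

$$x(f,Z)\in\arg\max_{x\in\mathcal X}\sum_{j=1}^n f_j(Z_j)x_j,\qquad f_j(z)=f(z,W_j),\tag{2}$$

with any tie-breaking rule. Sample average approximation, $x^{\rm SAA}$, is the case $f_j(z)=z$.

The *future data* are independent variables $Z'_j\sim\mathcal N(\mu_j,\sigma_j^2)$, where $\sigma_j^2=1/(T\nu_j)$ and $T\ge1$. The joint law of $Z$ and $Z'$ is arbitrary, so the future sample may contain the current one. We wish to forecast $\mu^\top x(f,Z')$ from $Z$ alone.

Let $H_i$ be the Hermite polynomials, defined by $e^{tu-t^2/2}=\sum_it^iH_i(u)/i!$. Let $p_j$ be the density of $Z_j'$, and $p_j^\circ$ that of $\mathcal N(0,\sigma_j^2)$. Then

$$p_j(z)=p_j^\circ(z)\sum_{i\ge0}\frac{\mu_j^i}{\sigma_j^i\,i!}H_i(z/\sigma_j).$$

The statistic $U_{j,i}=\nu_j^{-i/2}H_i(\sqrt{\nu_j}Z_j)$ is unbiased for $\mu_j^i$. Given a degree $D$, we therefore estimate $\mu_j^sp_j$, for $s\in\{0,1\}$, by

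$$\hat p_j^{(s)}(z)=p_j^\circ(z)\sum_{i=0}^D\frac{U_{j,i+s}}{\sigma_j^i\,i!}H_i(z/\sigma_j).$$

The function $\hat p_j^{(0)}$ may take negative values, but it integrates to one. Define

$$\hat G(f,\lambda)=b^\top\lambda+\sum_j\int\big(f_j(z)-A_j^\top\lambda\big)^+\hat p_j^{(0)}(z)\,dz,$$

$$\hat\Pi(f,\lambda)=\sum_j\int\mathbb I\{f_j(z)>A_j^\top\lambda\}\,\hat p_j^{(1)}(z)\,dz.$$

Let $\hat\lambda(f)$ minimize $\hat G(f,\cdot)$ over $\mathbb R_+^m$ to within an additive error of $1$. Our forecast is $\hat\Pi(f)=\hat\Pi(f,\hat\lambda(f))$.

### 2.1. Main Results

Fix a constant $\kappa\ge1$.

Assumption 1 **(Small Data)**. *For all $j$, $|\mu_j|\le\kappa$ and $1/\kappa\le\nu_j\le\kappa$.*

Assumption 2 **(Regular Policy Class)**. *For all $f\in\mathcal F$ and all $j$, $|f_j(0)|\le\kappa$ and all difference quotients of $f_j$ lie in $[1/\kappa,\kappa]$. The class $\{(z,W,y)\mapsto\mathbb I\{f(z,W)>y\}:f\in\mathcal F\}$ has VC dimension at most $d$, and $V\equiv d+m\le n$.*

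Theorem 1 **(Uniform Bound on Forecast Error)**. *Suppose Assumptions 1 and 2 hold. Fix $\gamma\in[0,1)$ and $\epsilon>0$. Let $1\le T\le\kappa\log^\gamma(en/V)$, and let $D$ be the least positive integer with $D!\ge n/V$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\big|\hat\Pi(f)-\mu^\top x(f,Z')\big|\le Cn\Big(\frac Vn\Big)^{\frac{1-\gamma}2-\epsilon},$$

*where $C$ depends only on $\kappa,\gamma,\epsilon$.*

In particular, maximizing $\hat\Pi(f)$ today selects a policy whose expected regret against the best-in-class policy for the future data is at most twice this bound.

The exponent cannot be improved, even for the single policy SAA, where $V=m$.

Theorem 2 **(Matching Lower Bound)**. *Fix $T_0>1$, $\gamma\in[0,1)$ and $\epsilon>0$. There are $c,m_0>0$, depending only on these, with the following property. For $m_0\le m\le n$ and $T=T_0\log^\gamma(en/m)$, there is an instance of (1), with all $\nu_j=1$, for which every estimator $\hat\Pi(Z)$ satisfies*

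$$\sup_{\|\mu\|_\infty\le1}\mathbb P\left(\big|\hat\Pi(Z)-\mu^\top x^{\rm SAA}(Z')\big|\ge cn\Big(\frac mn\Big)^{\frac{1-\gamma}2+\epsilon}\right)\ge\frac14.$$

*When $\gamma=0$, this also holds with $\epsilon=0$.*

Our last theorem treats full information and allows unbounded coefficients.

Theorem 3 **(Minimax Error for the Optimal Value)**. *Let all $\nu_j=1$ and $M\in[1,\infty]$. Put*

$$L=\log(en/m),\qquad \bar M=\min(M,\sqrt L),\qquad \varrho=\frac{\bar M}{L}\log\Big(e+\frac L{\bar M^2}\Big).$$

*There are universal constants $c,C,m_0>0$ such that, for $m_0\le m\le n$,*

$$cn\varrho\le\sup_{A,b}\ \inf_{\widehat{\mathrm{OPT}}}\ \sup_{\|\mu\|_\infty\le M}\mathbb E\big|\widehat{\mathrm{OPT}}(Z)-\mathrm{OPT}(\mu)\big|\le Cn\varrho.$$

The upper bound holds for all $1\le m\le n$, and extends to $\nu_j\ge1$ by adding noise. Combined with Theorem 1 at $T=1$ and $Z'=Z$, it estimates the optimality gap $\mathrm{OPT}(\mu)-\mu^\top x(f,Z)$ uniformly over $\mathcal F$.

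Corollary 1 **(Weak Coupling Is Necessary and Sufficient)**. *Fix $T>1$, let all $\nu_j=1$, and let $m=m(n)\le n$. Each of $\mathrm{OPT}(\mu)$ and $\mu^\top x^{\rm SAA}(Z')$ can be estimated with expected error $o(n)$, uniformly over instances of (1) and $\|\mu\|_\infty\le1$, if and only if $m=o(n)$.*

*Proof.* The upper bounds are $o(n)$ when $m/n\to0$. The lower bounds are of order $n$ along any subsequence on which $m/n$ is bounded away from zero. □

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\xi\sim\mathcal N(0,1)$, and $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$.

## 3. Proof of Theorem 1

In this section $N=n/V$, $L=\log(eN)$ and $R=N^{\gamma/2}$. Constants may depend on $\kappa$ and $\gamma$. We write $u\lessapprox v$ if $u\le C_\epsilon N^\epsilon v$ for every $\epsilon>0$. Stirling's formula gives $D\sim L/\log L$ as $N\to\infty$. Hence, for any constant $C$,

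$$C^D\lessapprox1,\qquad e^{CT}\lessapprox1,\qquad T^{D/2}\lessapprox R.\tag{3}$$

Define the future dual objective, its mean, and the mean performance at fixed prices:

$$G'(f,\lambda)=b^\top\lambda+\sum_j\big(f_j(Z_j')-A_j^\top\lambda\big)^+,\qquad G=\mathbb EG',$$

$$\Pi(f,\lambda)=\sum_j\mu_j\,\mathbb P\big(f_j(Z'_j)>A_j^\top\lambda\big).$$

We measure the discrepancy between two dual vectors by

$$J(f,\lambda_1,\lambda_2)=G(f,\lambda_1)+G(f,\lambda_2)-2G\Big(f,\frac{\lambda_1+\lambda_2}2\Big).$$

Finally, let $\phi_j^{f,\lambda}(z)=(f_j(z)-A_j^\top\lambda)^+-(f_j(0)-A_j^\top\lambda)^+$, so that $|\phi_j^{f,\lambda}(z)|\le\kappa|z|$.

*Proof of Theorem 1.* Fix $f$. Weak duality shows that $G(f,\cdot)$ is bounded below. So is $\hat G(f,\cdot)$, because $\hat G-G=\sum_j\int\phi_j^{f,\lambda}(\hat p_j^{(0)}-p_j)$ is bounded in $\lambda$.

Let $\lambda^*$ minimize $G(f,\cdot)$ to within $1$. Let $\lambda'$ minimize $G'(f,\cdot)$, so that it is an optimal dual solution of (2) for the data $Z'$. Let $(\tilde G,\tilde\lambda)$ be either $(\hat G,\hat\lambda)$ or $(G',\lambda')$, and put

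$$\Delta=\sup_{f,\lambda_1,\lambda_2}\Big\{\big|(\tilde G-G)(f,\lambda_1)-(\tilde G-G)(f,\lambda_2)\big|-\tfrac12J(f,\lambda_1,\lambda_2)\Big\}.\tag{4}$$

The near-optimality of $\lambda^*$, and then of $\tilde\lambda$, gives

$$J(f,\tilde\lambda,\lambda^*)\le G(f,\tilde\lambda)-G(f,\lambda^*)+2\le3+\Delta+\tfrac12J(f,\tilde\lambda,\lambda^*).$$

Thus $J(f,\tilde\lambda,\lambda^*)\le6+2\Delta$ for all $f$. Lemmas 1 and 5 below now yield

$$\mathbb E\sup_f\big|\Pi(f,\tilde\lambda)-\Pi(f,\lambda^*)\big|\lessapprox R\sqrt{nV}.$$

By Lemma 6, the same bound holds for $|\hat\Pi(f,\hat\lambda)-\Pi(f,\hat\lambda)|$ and for $|\mu^\top x(f,Z')-\Pi(f,\lambda')|$. The triangle inequality finishes the proof, since $R\sqrt{nV}=nN^{-(1-\gamma)/2}$. □

The first lemma explains why the conditioning of $A$ plays no role.

Lemma 1 **(Curvature Controls Variance and Performance)**. *Let $\psi_j=\phi_j^{f,\lambda_1}-\phi_j^{f,\lambda_2}$ and $J=J(f,\lambda_1,\lambda_2)$. For a constant $C_1\ge 1$,*

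$$\sum_j\operatorname{Var}\psi_j(Z'_j)\le C_1J,\qquad|\Pi(f,\lambda_1)-\Pi(f,\lambda_2)|^2\le C_1\sqrt T\,nJ.$$

*Proof.* Fix $j$ and put $F(u)=f_j(\mu_j+\sigma_ju)$. Let $t_1\le t_2$ be the two prices $A_j^\top\lambda_1,A_j^\top\lambda_2$ in increasing order, and let $s_i=F^{-1}(t_i)$. The contribution of item $j$ to $J$ is

$$J_j=\mathbb E\big[\min(F(\xi)-t_1,t_2-F(\xi))\big]^+\ge\frac{\sigma_j}{\kappa}\int_{s_1}^{s_2}\min(w-s_1,s_2-w)\varphi(w)\,dw=\frac{\sigma_j}{4\kappa}I,$$

where $I=\iint_{[s_1,s_2]^2}\varphi(\frac{u+v}2)\,du\,dv$.

For $u\le v$ and $w=(u+v)/2$, we have

$$\Phi(u)(1-\Phi(v))\le\Phi(w)(1-\Phi(w))\le2\varphi(w),\qquad\varphi(u)\varphi(v)\le\varphi(w).$$

Up to sign and an additive constant, $\psi_j(Z_j')$ is distributed as $\int_{s_1}^{s_2}F'(u)\mathbb I\{\xi>u\}\,du$. The first inequality bounds its variance by $2\kappa^2\sigma_j^2I\le8\kappa^3\sigma_jJ_j$. The second gives $(\Phi(s_2)-\Phi(s_1))^2\le I\le4\kappa J_j/\sigma_j$. Sum over $j$, using Cauchy–Schwarz for the second claim. □

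For a function $g$, put $\|g\|_{(j)}^2=\int g^2/p_j$. By Cauchy–Schwarz,

$$\Big|\int\psi g\Big|\le\|\psi(Z_j')\|_2\,\|g\|_{(j)}.\tag{5}$$

If $\int g=0$, then $\|\psi(Z'_j)\|_2$ may be replaced by the standard deviation of $\psi(Z'_j)$.

Lemma 2 **(Accuracy of the Estimated Densities)**. *For $s\in\{0,1\}$ and each fixed $r\ge2$,*

$$\big\|\mathbb E\hat p_j^{(s)}-\mu_j^sp_j\big\|_{(j)}\lessapprox RN^{-1/2},\qquad\Big\|\,\|\hat p_j^{(s)}\|_{(j)}\Big\|_r\lessapprox R.$$

*Proof.* Gaussian hypercontractivity gives $\|H_i(\xi)\|_r\le(r-1)^{i/2}\sqrt{i!}$. Let $t=\mu_j/\sigma_j$, so that $t^2\le\kappa^3T$. By Cauchy–Schwarz,

$$\|p_j^\circ H_i(\cdot/\sigma_j)\|_{(j)}^2=\mathbb E\big[H_i(\xi)^2e^{-t\xi+t^2/2}\big]\le3^i\,i!\,e^{3t^2/2}.$$

Since $(D+i)!\ge D!\,i!$, the bias is at most

$$e^{CT}\sum_{i>D}\frac{(CT)^{i/2}}{\sqrt{i!}}\le e^{C'T}\frac{(CT)^{D/2}}{\sqrt{D!}}.$$

The identity

$$H_i(u+\xi)=\sum_{l=0}^i\binom il u^{i-l}H_l(\xi)\tag{6}$$

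gives $\|U_{j,i}\|_r\le C_r^i\sqrt{i!}$. The second quantity in the lemma is therefore at most $e^{CT}(C_r')^DT^{D/2}$. Apply (3). □

Lemma 3 **(Discretizing Policies and Duals)**. *Let $K=\lceil N^2\rceil$ and $\delta=1/K$. The set $\mathcal F\times\mathbb R^m_+$ can be partitioned into at most $e^{CVL}$ cells with two properties.*

1. *If $(f,\lambda)$ and $(\bar f,\bar\lambda)$ share a cell, then $|\phi_j^{f,\lambda}(z)-\phi_j^{\bar f,\bar\lambda}(z)|\le C\delta(1+z^2)$ for all $j,z$.*
2. *For each cell and each $j$, there is a set $I_j$ with $\mathbb P(Z_j'\in I_j)\le C\sqrt T\delta$ such that, for each $z\notin I_j$, the sign of $f_j(z)-A_j^\top\lambda$ is nonzero and constant over the cell.*

*Proof.* Put two pairs in the same cell if they agree on all comparisons $f_j(z)>y$ and $A_j^\top\lambda>y$, where $z,y\in\delta\mathbb Z$, $|z|\le K$ and $|y|\le\lceil3\kappa\rceil K$. By Sauer's lemma, a class of VC dimension at most $V$ induces at most $(en'/V)^V$ patterns on $n'\ge V$ points. So there are at most $(CnK^4/V)^{2V}\le e^{C'VL}$ cells.

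On $[-K,K]$ we have $|f_j|\le2\kappa K$. Hence clipping $A_j^\top\lambda$ at $\pm\lceil3\kappa\rceil K$ changes neither $\phi_j^{f,\lambda}$ nor the sign in property 2 on that interval. Within a cell, the clipped prices differ by at most $\delta$, and the functions $f_j$ differ by at most $C\delta$ on $[-K,K]$. This proves property 1 for $|z|\le K$. For $|z|>K$, the difference is at most $2\kappa|z|\le2\kappa\delta z^2$.

For property 2, fix a representative of the cell, with function $\bar f_j$ and clipped price $\bar t_j$. Take $I_j=\{|z|>K\}\cup\{|\bar f_j(z)-\bar t_j|\le C\delta\}$. The first set has probability $O(\delta)$. The second is an interval of length $O(\delta)$, and $p_j\le C\sqrt T$. □

Lemma 4 **(A Maximal Inequality)**. *Let $\alpha$ range over at most $e^\Lambda$ values, with $\Lambda\ge1$. Suppose the pairs $(X_j(\cdot),F_j)$ are independent, $\mathbb EX_j(\alpha)=0$, $|X_j(\alpha)|\le F_j$, and $\|F_j\|_r\le B$ for some $r\ge2$. For every $a>0$,*

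$$\mathbb E\max_\alpha\Big(\Big|\sum_jX_j(\alpha)\Big|-\frac1a\sum_j\operatorname{Var}X_j(\alpha)\Big)^+\le8\Lambda\big(a+B(n/\Lambda)^{1/r}\big).$$

*In particular, $\mathbb E\max_\alpha|\sum_jX_j(\alpha)|\le17B\sqrt{n\Lambda}$.*

*Proof.* Let $\tau=B(n/\Lambda)^{1/r}$, and let $Y_j$ be the centered version of $X_j\mathbb I\{F_j\le\tau\}$. Replacing $X_j$ by $Y_j$ in the first sum costs at most $2\sum_j\mathbb E[F_j\mathbb I\{F_j>\tau\}]\le2\Lambda\tau$.

With $t=1/(a+2\tau)$ we have $|tY_j|\le1$, so $\mathbb Ee^{\pm tY_j}\le\exp(t\operatorname{Var}X_j/a)$. Summing exponentials over $\alpha$ and applying Jensen's inequality bounds the remaining expectation by $t^{-1}\log(1+2e^\Lambda)\le3\Lambda(a+2\tau)$. For the last claim take $r=2$ and $a=B\sqrt{n/\Lambda}$. □

Lemma 5 **(Localized Worst-Case Dual)**. *For either choice of $\tilde G$ in (4), $\mathbb E\Delta\lessapprox R^2V$.*

*Proof.* Let $P_j$ be the signed measure with density $\hat p_j^{(0)}$ if $\tilde G=\hat G$, and the point mass at $Z'_j$ otherwise. With $\psi_j$ as in Lemma 1, the difference in (4) is $\sum_j\int\psi_j\,d(P_j-p_j)$.

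Put $X_j(\psi)=\int\psi\,d(P_j-\mathbb EP_j)$ and fix $r\ge2$. There are $1\le B\lessapprox R$ and variables $F_j$, each determined by $P_j$, with $\|F_j\|_r\le B$ and

$$\operatorname{Var}X_j(\psi)\le B^2\operatorname{Var}\psi(Z'_j),\qquad|X_j(\psi)|\le F_j\sup_z\frac{|\psi(z)|}{1+z^2},$$

$$\Big|\int\psi\,d(\mathbb EP_j-p_j)\Big|^2\le\frac{B^2}{N}\operatorname{Var}\psi(Z_j').$$

For $\hat G$ this follows from (5) and Lemma 2. For $G'$ it is immediate, with $F_j=C(1+Z_j'^2)$.

Let $S=\sum_j\operatorname{Var}\psi_j(Z_j')$. The total bias is at most $B\sqrt{VS}\le S/(4C_1)+C_1B^2V$.

For the centered part, replace $(f,\lambda_1)$ and $(f,\lambda_2)$ by fixed representatives of their cells. This changes $\sum_jX_j(\psi_j)$ by at most $C\delta\sum_jF_j$, and replaces $S$ by some $\bar S\le2S+Cn\delta^2$. Apply Lemma 4 to pairs of cells, with $a=8C_1B^2$. Its variance term is at most $S/(4C_1)+Cn\delta^2$.

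By Lemma 1, the two multiples of $S$ add up to at most $J/2$. Therefore

$$\mathbb E\Delta\le C\big(B^2V+VL(B^2+BN^{1/r})+n\delta B\big)\lessapprox R^2VN^{1/r}.$$

Since $r$ is arbitrary, the lemma follows. □

Lemma 6 **(Uniform Convergence of Performance)**. *Both $\mathbb E\sup_{f,\lambda}|\hat\Pi(f,\lambda)-\Pi(f,\lambda)|$ and $\mathbb E\sup_f|\mu^\top x(f,Z')-\Pi(f,\lambda')|$ are $\lessapprox R\sqrt{nV}$.*

*Proof.* By (5) and Lemma 2, the bias of $\hat\Pi(f,\lambda)$ is $\lessapprox R\sqrt{nV}$. Lemma 4, with $F_j=\|\hat p_j^{(1)}-\mathbb E\hat p_j^{(1)}\|_{(j)}$, gives the same bound for the centered part over all representatives. Within a cell, the centered part varies by at most $\sum_jF_j\mathbb P(Z'_j\in I_j)^{1/2}\le CT^{1/4}N^{-1}\sum_jF_j$. The mean of this last quantity is $\lessapprox RV$.

For the second claim, complementary slackness gives $x_j(f,Z')=\mathbb I\{f_j(Z_j')>A_j^\top\lambda'\}$ unless $f_j(Z_j')=A_j^\top\lambda'$. Let $\bar x_j$ be the same indicator for the representative of the cell of $(f,\lambda')$. The error is at most the maximum over cells of

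$$\Big|\sum_j\mu_j(\bar x_j-\mathbb E\bar x_j)\Big|+\kappa\sum_j\big(\mathbb I\{Z_j'\in I_j\}+\mathbb P(Z'_j\in I_j)\big).$$

By Lemmas 3 and 4, this maximum has mean at most $C(\sqrt{nVL}+n\sqrt T\delta)$. □

## 4. Proof of Theorem 2

Both lower bounds use the next lemma, which we prove at the end of this section. Let $q=32$. For a word $\theta\in\mathbb F_q^k$ and an array $y=(y_{va})_{v\le k,\,a\in\mathbb F_q}$, define their agreement as

$$\operatorname{agr}(y,\theta)=\frac1k\sum_{v=1}^ky_{v\theta_v}.$$

Lemma 7 **(A Linear Program That Recovers a Hidden Bit)**. *There is a universal $C_0$ such that the following holds for every $k\ge1$. There is a polytope $Q$, given by at most $C_0k$ inequalities in at most $C_0k$ variables with values in $[0,1]$, including $y$ and a scalar $w$. There are also distributions $\pi_0,\pi_1$ on $\mathbb F_q^k$. These satisfy:*

1. *On $Q$, $\sum_ay_{va}=1$ for every $v$.*
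2. *If $\theta\in\operatorname{supp}\pi_s$, then $\operatorname{agr}(y,\theta)\le1-|w-s|+\frac18$ on $Q$. Some point of $Q$ has $w=s$ and $\operatorname{agr}(y,\theta)=1$.*
3. *Let $\mathsf P_0,\mathsf P_1$ be within total variation distance $q^{-10}$. Draw $\theta\sim\pi_s$, and then draw independent $X_{va}\sim\mathsf P_{\mathbb I\{\theta_v=a\}}$. The laws of $X$ for $s=0$ and $s=1$ are within total variation distance $1/8$.*

**The instances.** For a small constant $c_1$ and $m\ge m_0\equiv1/c_1$, put

$$k=\lfloor c_1m\rfloor,\qquad\ell=10\lfloor n/(40qk)\rfloor.$$

The instance contains the variables and constraints of $Q$, together with $qk$ groups $\mathcal G_{va}$ of $\ell$ items each. We will add one equality per group, at most one further equality, and at most $k\ell$ further items. One last constraint sets all unused variables to zero.

For small $c_1$, this fits within $n$ variables and $m$ constraints. Moreover,

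$$k\ell\ge\frac n{8q},\qquad\frac{en}m\le\frac{n}{8qc_1m}\le\ell\le\frac n{2qc_1m}.$$

Thus reducing $c_1$ makes $\ell$ as large as we wish, uniformly over $n\ge m\ge m_0$.

**The priors.** Given two distributions $\rho_0,\rho_1$ on $\mathbb R$, prior $s$ draws $\theta\sim\pi_s$. It then draws the means in $\mathcal G_{va}$ independently from $\rho_{\mathbb I\{\theta_v=a\}}$. Other means are zero unless stated otherwise. We will arrange that

$$\operatorname{TV}\big((\rho_0*\varphi)^{\otimes\ell},(\rho_1*\varphi)^{\otimes\ell}\big)\le q^{-10}.\tag{7}$$

By Lemma 7, every test of $s$ based on $Z$ then has error probabilities summing to at least $7/8$.

Call a target *$\Gamma$-separated* if, for some number $z_0$, it is at most $z_0-\Gamma$ under prior $0$ and at least $z_0+\Gamma$ under prior $1$, each with probability at least $7/8$. Comparing an estimator with $z_0$ is a test. Hence, under (7), the two probabilities of an estimation error of at least $\Gamma$ sum to at least $5/8$. For some $\mu$, that probability exceeds $1/4$.

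*Proof of Theorem 2.* Let $L=\log(en/m)$, so that $L\le\log\ell$. Take $\rho_0,\rho_1,D$ and $\beta$ from Lemma 8 below. They satisfy (7), and for large $\ell$,

$$\ell\beta^2/T^2\ge T_0^{D/2}L^{\gamma D}.\tag{8}$$

The right side tends to infinity with $\ell$.

SAA is unchanged if we use the scores $Y_j=\sqrt TZ_j'$. Under $\rho_0$ a score has median $0$. Under $\rho_1$, Lemma 8 shows that its median $\eta$ lies in $[\beta,1/2]$ for large $\ell$.

Add a group $\mathcal H$ of $k\ell$ items with $\mu_j=T^{-1/2}$, whose scores are thus $\mathcal N(1,1)$. Let $\delta=c_2\beta/T$ for a small universal $c_2$, and impose

$$\sum_{j\in\mathcal G_{va}}x_j=\ell\big(\tfrac12+\delta y_{va}\big),\qquad\sum_{j\in\mathcal H}x_j=k\ell\big(\Phi(1)+\sqrt T\delta w\big).$$

The marginal items in $\mathcal H$ have scores near zero but positive means. Consequently $w$ has little effect on the objective seen by SAA, and a larger effect on its performance.

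*Step 1: SAA recovers $s$.* Given a point of $Q$, SAA fills each group in decreasing order of score. Let $E_{va}$ be the largest distance between $\eta\,\mathbb I\{\theta_v=a\}$ and the score of an item whose allocation changes as $y_{va}$ ranges over $[0,1]$. Define $E_{\mathcal H}$ similarly, using distance from $0$. We claim

$$\mathbb EE_{va}\le C(\delta+\ell^{-1/2}),\qquad\mathbb EE_{\mathcal H}\le C(\sqrt T\delta+\ell^{-1/2}).$$

To see this, condition on $\theta$ and let $\zeta$ be the uniform distance between a group's empirical and true score distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\zeta>t)\le2e^{-2\ell t^2}$. The score density is bounded below on $[-1,1]$, so $E_{va}\le C(\delta+\zeta+1/\ell)$ whenever $\zeta$ is below a small constant. The complementary event contributes at most $C\sqrt\ell e^{-c\ell}$, by Cauchy–Schwarz and the bounded second moments of the scores. The same argument applies to $\mathcal H$.

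As a function on $Q$, the SAA objective is therefore

$$\text{constant}+k\ell\delta\eta\,\big(\operatorname{agr}(y,\theta)+\mathrm{err}\big),$$

where

$$\mathbb E\sup_Q|\mathrm{err}|\le C\frac{T\delta+\sqrt{T/\ell}}{\beta}+\frac{C_0}{\ell\delta\beta}.$$

The last term accounts for the scores of the variables of $Q$. By (8), the bound is at most $1/256$ once $c_2$ is small and $\ell$ is then taken large.

With probability at least $15/16$, we thus have $\sup_Q|\mathrm{err}|\le1/16$. Every optimal solution then has agreement at least $7/8$. By Lemma 7, it satisfies $|w-s|\le1/4$.

*Step 2: Performance depends on $s$.* Let $B$ be the sum of $\mu_j$ over the better-scoring half of every group $\mathcal G_{va}$. The means in these groups lie in $[-1/8,1/8]$, and $\sum_{v,a}y_{va}=k$. Hence

$$\Big|\mu^\top x^{\rm SAA}(Z')-B-k\ell\,\Phi(1)/\sqrt T-k\ell\delta w\Big|\le k\ell\delta/8.$$

Exactly $k$ groups use $\rho_1$, so the law of $B$ does not depend on $\theta$. Changing one pair $(\mu_j,Y_j)$ changes $B$ by at most $1/4$, so the Efron–Stein inequality gives $\operatorname{Var}B\le qk\ell$. By (8), $\ell\delta^2\to\infty$. For large $\ell$, therefore, $|B-\mathbb EB|\le k\ell\delta/16$ with probability at least $15/16$.

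Subtract the common constant $\mathbb EB+k\ell\,\Phi(1)/\sqrt T$ from the performance and divide by $k\ell\delta$. With probability at least $7/8$, the result is at most $7/16$ under prior $0$ and at least $9/16$ under prior $1$. So the performance is $\Gamma$-separated, with

$$\Gamma=k\ell\delta/16\ge cn\beta/T\ge c'\sqrt{mn}\,L^{\gamma D/2}.$$

This proves the theorem for $\gamma=0$. With $c_1$ now fixed, $D\log L\sim L$ as $n/m\to\infty$. Thus $L^{\gamma D/2}\ge c_\epsilon(n/m)^{\gamma/2-\epsilon}$, which proves the remaining cases. □

Lemma 8 **(A Difference That Better Data Amplify)**. *Fix $T_0>1$ and $\gamma\in[0,1)$. For all large $\ell$ there are an integer $D$, with $D\log D\sim\log\ell$, and distributions $\rho_0,\rho_1$ on $[-1/8,1/8]$ that satisfy (7), with $\rho_0$ symmetric. Let $Y=\sqrt T\mu+\xi$ with $\mu\sim\rho_s$, and put $\beta=\mathbb P_{\rho_1}(Y>0)-1/2$. Uniformly over $1\le T\le T_0\log^\gamma\ell$, as $\ell\to\infty$,*

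$$0<\beta\to0,\qquad\ell\beta^2\ge T^De^{-o(D)}.$$

*Under either distribution, $\mathbb EY^2\le2$, and the density of $Y$ on $[-1,1]$ lies between a positive universal constant and $1$.*

*Proof.* Let $D\equiv1\pmod4$, let $h=1/(8D)$, and let $\varepsilon_1,\dots,\varepsilon_D$ be independent uniform signs. Let $\rho_0$ be the law of $h\sum_i\varepsilon_i$, and $\rho_1$ its law given $\prod_i\varepsilon_i=1$.

Applying the fundamental theorem of calculus once for each sign gives

$$(\rho_1*\varphi-\rho_0*\varphi)(z)=(-h)^D\,\mathbb E\varphi^{(D)}(z-S),$$

where $S$ is a sum of $D$ independent uniform variables on $[-h,h]$. For $|u|\le1/8$, the Hermite expansion and the bound $(D+i)!\le D!\,((2D)^i+(2i)^i)$ give

$$\int\frac{\varphi^{(D)}(z-u)^2}{\varphi(z)}\,dz=\sum_{i\ge0}\frac{u^{2i}(D+i)!}{i!^2}\le D!\,(e^{\sqrt D}+2).$$

Jensen's inequality gives $\rho_0*\varphi\ge e^{-1/128}\varphi$. Hence

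$$\chi^2(\rho_1*\varphi\,\|\,\rho_0*\varphi)\le\chi_D\equiv4h^{2D}D!\,e^{\sqrt D}.$$

Choose the least admissible $D$ with $\ell\chi_D\le q^{-20}$. Pinsker's inequality gives (7). Minimality gives $\ell\chi_D\ge cD^{-4}$. It follows that $D\log D\sim\log\ell$, and so $T=o(D)$.

The characteristic function of $\rho_1$ is $\cos^D(h\omega)+\mathrm i\sin^D(h\omega)$. Fourier inversion gives

$$\beta=\frac1\pi\int_0^\infty\sin^D(h\omega)\,e^{-\omega^2/(2T)}\frac{d\omega}\omega.$$

Using $|\sin u|\le|u|$ shows that $\beta\le(h^2DT)^{D/2}\le8^{-D}$.

For a lower bound, note that the integrand is nonnegative for $\omega\le8\pi D$. The rest of the integral is at most $e^{-D^2/T}$ in absolute value. Since $\sin u\ge ue^{-u^2}$ on $[0,1]$, the range $(1-1/D)\sqrt{DT}\le\omega\le\sqrt{DT}$ contributes at least

$$\frac{e^{-T/64}}{4\pi D}\,h^D\Big(\frac{DT}e\Big)^{D/2}=\exp\Big(-\frac D2\log\frac{64eD}T-o(D)\Big).$$

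This dominates $e^{-D^2/T}$, because $D/T\to\infty$. Stirling's formula now gives $\beta^2/\chi_D\ge T^De^{-o(D)}$, and the bound on $\ell\beta^2$ follows.

Finally, $\mathbb E[T\mu^2]=T/(64D)\le1/64$ under both distributions. This gives the claims about the second moment and the density of $Y$. □

*Proof of Lemma 7.* Put $q_t=q^{2^t}$, and identify $\mathbb F_{q_{t+1}}$ with $\mathbb F_{q_t}^2$ as a set.

*The forest.* A node of level $0$ is a leaf. A node of level $t+1$ has $q_t^3$ children of level $t$. Each child $c$ carries a tag $e_c\in\mathbb F_{q_t}$, and every tag is used equally often. A tree whose root has level $t$ has $(q_t/q)^3$ leaves. Expanding $k$ in mixed radix gives a forest with exactly $k$ leaves and fewer than $q_t^3$ roots of each level $t$.

*The distributions.* Every node $v$ of level $t$ receives a label $\theta_v\in\mathbb F_{q_t}$. Under $\pi_s$, every root has label $s$. A node $v$ of level $t+1$ with label $(a_2,a_3)$ draws independent uniform $a_0,a_1\in\mathbb F_{q_t}$ and forms

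$$g_v(X)=a_0+a_1X+a_2X^2+a_3X^3.$$

Its child $c$ receives the label $g_v(e_c)$. The word $\theta$ consists of the labels of the leaves.

*The polytope.* Each node $v$ has a nonnegative variable $y_{va}$ for each possible label $a$. Each node of level $t+1$ also has a nonnegative variable $u_{vg}$ for each polynomial $g$ of degree at most three over $\mathbb F_{q_t}$. Let $\operatorname{top}(g)$ be the pair of coefficients of $X^2$ and $X^3$. For every internal node $v$ and child $c$, impose

$$y_{va}=\sum_{g:\operatorname{top}(g)=a}u_{vg},\qquad y_{ca}=\sum_{g:\,g(e_c)=a}u_{vg}.$$

At each root impose $y_{v1}=w$, $y_{v0}=1-w$, and $y_{va}=0$ otherwise. Property 1 follows by induction from the roots.

A node of level $t$ accounts for at most $2q_t^2$ variables and $2q_t$ equations. There are at most $kq^3/q_t^3$ such nodes. Since $\sum_t1/q_t$ converges, the total size is $O(k)$.

*Property 2.* The indicators of the labels and polynomials that generated $\theta$ form a point of $Q$ with $w=s$ and agreement $1$.

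Now take any point of $Q$ and any node $v$ of level $t+1$. If $\operatorname{top}(g)\ne\theta_v$, then $g$ and $g_v$ agree at no more than three points. Hence

$$\frac1{q_t^3}\sum_{c\text{ child of }v}y_{c\theta_c}=\sum_gu_{vg}\frac{|\{e:g(e)=g_v(e)\}|}{q_t}\le y_{v\theta_v}+\frac3{q_t}.$$

At each root, $y_{v\theta_v}=1-|w-s|$. Iterating down the forest and using $\sum_t3/q_t<1/8$ proves the property.

*Property 3.* Write $\mathsf P_i=(1-q^{-10})\mathsf P+q^{-10}\mathsf P_i'$, with a common component $\mathsf P$. Call a leaf *exposed* if any of its $q$ observations is drawn from the second component. Leaves are exposed independently of one another and of $\theta$, each with probability at most $q^{-9}$. Given the set of exposed leaves, $X$ depends on $\theta$ only through their labels.

Call an internal node exposed if at least three of its children are. By induction, a node of level $t$ is exposed with probability at most $q_t^{-9}$, because $(q_t^3q_t^{-9})^3=q_{t+1}^{-9}$. So some root is exposed with probability at most $\sum_tq_t^{-6}<1/8$.

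Condition on the set of exposed leaves. We claim that, if $v$ is not exposed, the joint law of the labels of the exposed leaves below $v$ does not depend on $\theta_v$. This is trivial for a leaf.

For an internal node, the subtrees are independent given the children's labels. By induction, the subtrees of unexposed children contribute factors that do not depend on those labels. At most two children are exposed. Because $a_0$ and $a_1$ are uniform, the labels of two children are independent and uniform if their tags differ, and equal and uniform otherwise. In neither case does their law depend on $\theta_v$. This proves the claim.

Thus the conditional law of $X$ does not depend on $s$ unless a root is exposed. □

## 5. Proof of Theorem 3

*Proof of the upper bound.* Let $N=n/m$, and let $K$ be the kernel of Lemma 9 below. Duality gives

$$\mathrm{OPT}(\mu)=\min_{\lambda\ge0}\ b^\top\lambda+\sum_j\int_{A_j^\top\lambda}^\infty\mathbb I\{\mu_j>u\}\,du.$$

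Define $\widehat{\mathrm{OPT}}$ by replacing $\mathbb I\{\mu_j>u\}$ with $K(Z_j,u)$ and taking the infimum. Let $X_j(u)$ be the centered version of $K(Z_j,\mu_j+u)$. Then

$$|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le Cn\varrho+\int\sup_{\lambda\ge0}\Big|\sum_j\mathbb I\{\mu_j+u>A_j^\top\lambda\}X_j(u)\Big|\,du.$$

For each $u$, Sauer's lemma bounds the number of indicator patterns by $e^{mL}$. By Lemmas 4 and 9, the integral has mean at most $CN^{1/3}\sqrt{nmL}\le C'n/L\le C'n\varrho$. □

*Proof of the lower bound.* We use the instances and priors of Section 4, without the group $\mathcal H$. Let $L'=\log(q^{10}\ell)$, so that $L'\ge L$. For a large universal $C_2$, set

$$D=\Big\lceil \frac{C_2L'}{\log(e+L'/\bar M^2)}\Big\rceil.$$

The Fejér kernel $F(\vartheta)=\sin^2(D\vartheta/2)/(D\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree $D-1$ and mean one. For $s\in\{0,1\}$, let $\rho_s$ put mass $F(\vartheta_i)/(2D)$ at $\bar M\sin\vartheta_i$, where $\vartheta_i=\pi(i+s/2)/D$ and $0\le i<2D$.

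Averaging over $2D$ equally spaced angles is exact for trigonometric polynomials of degree below $2D$. Hence $\rho_0$ and $\rho_1$ are probability distributions with the same first $D$ moments. By the Hermite expansion,

$$\operatorname{TV}(\rho_0*\varphi,\rho_1*\varphi)\le\sum_{i>D}\frac{\bar M^i}{\sqrt{i!}}\le\sum_{i>D}\Big(\frac{e\bar M^2}D\Big)^{i/2}\le e^{-L'}.$$

The last step uses $D/\bar M^2\ge4e(e+L'/\bar M^2)^{1/2}$, which holds for large $C_2$ because $L'\ge\bar M^2$. Thus (7) holds.

Let $\eta=\bar M\sin(\pi/(2D))$, so that $\eta\ge\bar M/D$. Both distributions are symmetric, and

$$\rho_0(\{0\})\ge\tfrac12,\qquad\rho_1(\{\eta\})\ge\frac4{\pi^2}>0.4,\qquad\rho_1\big((-\eta,\eta)\big)=0.$$

Rank the means in $\mathcal G_{va}$ in decreasing order. By Hoeffding's inequality, those with ranks in $(0.3\ell,0.4\ell]$ all equal $\eta\,\mathbb I\{\theta_v=a\}$, except with probability at most $2e^{-\ell/200}$.

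Impose $w=1$ and $\sum_{j\in\mathcal G_{va}}x_j=\ell(3+y_{va})/10$. Let $B$ be the sum, over all groups, of the $0.3\ell$ largest means. Then

$$\mathrm{OPT}(\mu)=B+\frac{k\ell\eta}{10}\max_{Q\cap\{w=1\}}\operatorname{agr}(y,\theta)+\mathrm{err},\qquad\mathbb E|\mathrm{err}|\le2qk\ell\bar Me^{-\ell/200}.$$

By Lemma 7, the maximum is $1$ under prior $1$ and at most $1/8$ under prior $0$. As before, $B$ has the same law under both priors, and $\operatorname{Var}B\le qk\ell\bar M^2$. Since $D\le C\log\ell$,

$$\frac{\mathbb E|B-\mathbb EB|+\mathbb E|\mathrm{err}|}{k\ell\eta}\le D\big(\sqrt{q/\ell}+2qe^{-\ell/200}\big)\longrightarrow0\quad\text{as }\ell\to\infty.$$

For a small universal $c_1$, the optimal value is therefore $\Gamma$-separated with $\Gamma=k\ell\eta/40$. With $c_1$ fixed, $L'\le CL$, so $\Gamma\ge cn\bar M/D\ge c'n\varrho$. □

Lemma 9 **(Estimating a Threshold Indicator)**. *There are functions $K(z,u)$ and $v(u)$, with $\int v\le CN^{1/3}$, such that for scalar $|\mu|\le M$ and $Z\sim\mathcal N(\mu,1)$,*

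$$\int\big|\mathbb EK(Z,u)-\mathbb I\{\mu>u\}\big|\,du\le C\varrho,\qquad\sqrt{\operatorname{Var}K(Z,\mu+u)}\le v(u).$$

*Proof.* First suppose $M\ge\sqrt L$. Fix a smooth even function $\chi$ supported on $[-1,1]$, with $\chi(0)=1$. Let $\omega^2=1+L/4$, let $g$ have Fourier transform $\chi(t/\omega)e^{t^2/2}$, and put $K(z,u)=\int_{-\infty}^{z-u}g$.

The Fourier transform of $g*\varphi$ is $\chi(t/\omega)$. So the integrated bias is at most $\int|x|\,|g*\varphi(x)|\,dx=C/\omega\le C'\varrho$.

Four integrations by parts give $|g(x)|\le Ce^{\omega^2}(1+|x|)^{-4}$. Since $\int g=1$, it follows that

$$\|K(Z,\mu+u)-\mathbb I\{u<0\}\|_2\le Ce^{\omega^2}(1+|u|)^{-3}.$$

Take the right side as $v(u)$. Its integral is at most $CN^{1/4}$.

Now suppose $M<\sqrt L$. Let $D=\lfloor cL/\log(e+L/M^2)\rfloor$ for a small $c$. The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $D$. A variable $\zeta$ with this density satisfies $\mathbb E|\zeta|\le C/(D+1)$. Define

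$$\bar K(M\cos\vartheta,u)=\mathbb P\big(M\cos(\vartheta+\zeta)>u\big).$$

The right side is an even trigonometric polynomial in $\vartheta$. Hence $\bar K(\mu,u)$ is a polynomial in $\mu$ of degree at most $D$, with values in $[0,1]$ on $[-M,M]$. It is constant in $\mu$ when $|u|>M$. Its integrated distance from $\mathbb I\{\mu>u\}$ is at most $M\mathbb E|\zeta|\le C\varrho$.

Obtain $K(z,u)$ from $\bar K(\mu,u)$ by replacing $\mu^i$ with $H_i(z)$, so that $\mathbb EK(Z,u)=\bar K(\mu,u)$. Expanding $\bar K$ in Chebyshev polynomials bounds its coefficient of $\mu^i$ by $C^{D+1}M^{-i}$. By (6), $\|H_i(Z)\|_2\le(M+\sqrt i)^i$. For small $c$, therefore,

$$\|K(Z,u)\|_2\le(D+1)C^{D+1}(1+\sqrt D/M)^D\le C'N^{1/4}.$$

Take $v(u)=C'N^{1/4}\mathbb I\{|u|\le2M\}$, and use $M<\sqrt L$. □

## 6. Comparison to Earlier Work

### 6.1. Specializing to the Setting of GHR

The Bayes-inspired policies considered by GHR use

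$$f_\tau(z,\nu)=\frac{(\nu_{\min}+\tau)\nu}{\nu_{\min}(\nu+\tau)}z,\qquad\tau\ge0.$$

Their slopes lie in $[1,\nu_{\max}/\nu_{\min}]$. After clearing denominators, the inequality $f_\tau(z,\nu)>y$ is affine in $\tau$. Thus Assumption 2 holds with $d\le2$, after enlarging $\kappa$ if necessary.

GHR treat $T=1$ and obtain an error of order $m+V^{1/3}n^{2/3}$ up to logarithmic factors, where their complexity parameter $V$ is $O(m)$ for this class. Theorem 1 gives $\sqrt{mn}\,(n/m)^\epsilon$ for every fixed $T\ge1$. Their theorem is more general in allowing non-monotone $f$ and unbounded $\mu$.

### 6.2. Rates of Convergence

At $T=1$, Chen et al. (2025) already obtain near-parametric rates for separable threshold rules. The closest work on $T>1$ is Faridani (2024), who uses a truncated Hermite expansion to estimate the average power of a fixed test at larger sample sizes. Our density estimates are of the same kind, and are analogous to the species extrapolations of Good and Toulmin (1956) and Orlitsky, Suresh, and Wu (2016). Those extrapolation problems have no coupling constraints, and so no future dual solution to predict.

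Without constraints, $\mathrm{OPT}(\mu)=\sum_j\mu_j^+$. Building on Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011) find the rates for the equivalent functional $\sum_j|\mu_j|$. These are $n\log\log n/\log n$ for bounded means and $n/\sqrt{\log n}$ for unbounded means. We use their methods of polynomial approximation and moment matching. Theorem 3 shows that constraints replace $n$ by $n/m$ inside the logarithms. Moment matching with product priors, as in those papers and in Blanchard, Carpentier, and Gutzeit (2018), gives normalized lower bounds that vanish as $n$ grows. Lemma 7 is what produces a non-vanishing bound when $m$ is proportional to $n$.

The ingredients of Lemma 7 are polynomial secret sharing (Shamir, 1979; Blakley and Meadows, 1985) and the linear programming formulation of a dynamic program (Martin, Rardin, and Campbell, 1990). Fischer, Goldhirsh, and Lachish (2012) use recursive formulas over non-Boolean alphabets for related lower bounds in property testing. Here, growing alphabets keep the size linear, the loss of agreement bounded, and the secret hidden, all at once. The subtraction of a curvature term in (4) follows the offset method of Liang, Rakhlin, and Sridharan (2015).

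### 6.3. Scope

The lower bounds concern the worst case over linear programs, and particular families with many constraints may be easier. Theorem 2 requires $T>1$ and says nothing about evaluating a policy on the current data. Theorems 1 and 2 match in the exponent but leave a factor $(n/m)^{o(1)}$. Finally, our estimators rely on Gaussian noise and minimize a possibly non-convex function of $m$ variables. We do not claim that they can be computed in polynomial time when $m$ grows.

## References

Blakley, G. R. and Catherine Meadows (1985). "Security of ramp schemes". In: *Advances in Cryptology: CRYPTO '84*, pp. 242–268.

Blanchard, Gilles, Alexandra Carpentier, and Maurilio Gutzeit (2018). "Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$". In: *Electronic Journal of Statistics* 12.2. arXiv:1702.03760.

Cai, T. Tony and Mark G. Low (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional". In: *Annals of Statistics* 39.2, pp. 1012–1041.

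Chen, Jiafeng, Lihua Lei, Timothy Sudijono, Liyang Sun, and Tian Xie (2025). "Compound selection decisions: An almost SURE approach". arXiv:2511.11862.

Faridani, Stefan (2024). "Testing for underpowered literatures". arXiv:2406.13122.

Fischer, Eldar, Yonatan Goldhirsh, and Oded Lachish (2012). "Testing formula satisfaction". arXiv:1204.3413.

Good, I. J. and G. H. Toulmin (1956). "The number of new species, and the increase in population coverage, when a sample is increased". In: *Biometrika* 43, pp. 45–63.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (2024). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research* 72.2. arXiv:2107.12438.

– (n.d.). "Technical note: Simplifying the analysis of the Stein-correction in the small-data, large-scale optimization regime". Manuscript.

Gupta, Vishal and Paat Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1, pp. 220–241.

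Lepski, Oleg, Arkadi Nemirovski, and Vladimir Spokoiny (1999). "On estimation of the $L_r$ norm of a regression function". In: *Probability Theory and Related Fields* 113, pp. 221–253.

Liang, Tengyuan, Alexander Rakhlin, and Karthik Sridharan (2015). "Learning with square loss: Localization through offset Rademacher complexity". In: *Conference on Learning Theory*.

Mak, Wai-Kei, David P. Morton, and R. Kevin Wood (1999). "Monte Carlo bounding techniques for determining solution quality in stochastic programs". In: *Operations Research Letters* 24, pp. 47–56.

Martin, R. Kipp, Ronald L. Rardin, and Brian A. Campbell (1990). "Polyhedral characterization of discrete dynamic programming". In: *Operations Research* 38.1, pp. 127–138.

Orlitsky, Alon, Ananda Theertha Suresh, and Yihong Wu (2016). "Optimal prediction of the number of unseen species". In: *Proceedings of the National Academy of Sciences* 113.47, pp. 13283–13288.

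Shamir, Adi (1979). "How to share a secret". In: *Communications of the ACM* 22.11, pp. 612–613.
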